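# A backtracking BFGS method of polynomial complexity for symmetric nonlinear equations arising from self-concordant barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordinary BFGS iteration is analysed for equations $g(x)=0$ in which $g-g(x_0)$ is the gradient of a $\nu$-self-concordant barrier. A backtracking rule that uses only values of $g$ keeps the steps short. We assume that $0\prec B_0\preceq\nabla g(x_0)$ and that the step bound is a suitable inverse polynomial. Then the potential of $g$ is minimized to accuracy $\varepsilon$ in $O(\nu^5(n+\sqrt\nu)\ell^3+\ln(1/\varepsilon))$ iterations, and the convergence is Q-superlinear. Here $\ell$ is logarithmic in $n$, $\nu$, the initial residual and the mismatch between $B_0$ and $\nabla g(x_0)$. The later matrices are not assumed to approximate the Jacobian. It follows that one run of BFGS on one fixed function, from a well-centred point and in exact arithmetic, is an interior-point method of polynomial iteration complexity. An explicit starting point is given for linear and semidefinite problems on a box.

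**Keywords:** BFGS method; Backtracking; Symmetric nonlinear equations; Self-concordant barrier; Polynomial complexity; Superlinear convergence

## 1. Introduction

Let $D\subset\mathbb R^n$ be open and convex. We study the system

$$g(x)=0,\qquad x\in D, \tag{1.1}$$

whose Jacobian $G(x)=\nabla g(x)$ is symmetric, so that $g=\nabla f$ for a function $f$. Only $g$ is evaluated. Writing $g_k=g(x_k)$, the BFGS iteration is

$$B_kd_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{1.3}$$

with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Li and Fukushima [2] treated symmetric systems by a Gauss–Newton variant of this iteration. Yuan and Lu [1] kept (1.2)–(1.3) unchanged and chose $\alpha_k$ by a Jacobian-free backtracking test on the residual. Their theory supposes that, for some $\epsilon<1$,

$$\|(G(x_k)-B_k)d_k\|\le\epsilon\|g_k\|\quad\text{for every }k. \tag{1.4}$$

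In other words, BFGS is assumed to be an inexact Newton method from the start. This does not follow from positive definiteness. For example, take

$$g(x)=\begin{pmatrix}1&0\\0&4\end{pmatrix}x,\qquad g_0=\begin{pmatrix}1\\1\end{pmatrix},\qquad B_0^{-1}=\begin{pmatrix}7&-4\\-4&3\end{pmatrix}.$$

Every positive step along $d_0$ then increases the residual.

Condition (1.4) raises a basic question. Can backtracking alone make BFGS imitate Newton's method far from the solution, well enough to inherit its global complexity theory? The central result of that theory is polynomial complexity on self-concordant barriers [12,13]. It holds even though the Jacobian changes by exponentially large factors during the run.

The available results for BFGS do not give such a bound. Powell [3] and Byrd and Nocedal [4] proved global and superlinear convergence. Explicit local rates appear in [5], and explicit global rates in [6,7,10,11]. Self-concordant functions are treated in [8,9]. The global bounds in this literature grow at least like a power of a smoothness constant, a condition number or the initial gap $f(x_0)-\min f$. If a linear function is minimized to accuracy $\varepsilon$ through a barrier, these quantities grow at least like a power of $1/\varepsilon$.

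Quasi-Newton updates have also been placed inside interior-point schemes. Dennis, Morshedi and Turner [14] modified Karmarkar's algorithm. Armand, Gilbert and Jan-Jégou [15] proved asymptotic results for a BFGS primal–dual method. Gondzio and Sobral [16] obtained polynomial bounds for methods that alternate Newton and quasi-Newton steps. The closest work is that of Vladu [17], whose path-following method needs only gradients of the barrier and maintains a specially designed preconditioner. All these methods have an outer interior-point mechanism in addition to the matrix update.

We show that polynomial complexity requires no such mechanism. We use (1.2)–(1.3) for one fixed $g$, and halve the step until it stays in $D$ and satisfies

$$s_k^Ty_k\le\min\left\{\delta^2,\ \tfrac32|g_k^Ts_k|\right\}. \tag{1.5}$$

Suppose that $g-g_0$ is the gradient of a $\nu$-self-concordant barrier, that $0\prec B_0\preceq G(x_0)$, and that $\delta$ is of the order given in Assumption P below. With $\ell$ the logarithmic quantity defined there, we prove the following.

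1. Accuracy $\varepsilon$ in $f$ is reached in $O(\nu^5(n+\sqrt\nu)\ell^3+\ln(1/\varepsilon))$ iterations.
2. During the global phase, (1.4) in the local norm fails at most $O((n+\sqrt\nu)\ell/\epsilon^2)$ times.
3. Unit steps are eventually accepted, and the convergence is Q-superlinear.

To our knowledge, this is the first bound for the unmodified BFGS iteration that is polynomial in the problem size and in $\ln(1/\varepsilon)$ on a class containing linear programming. Its exponents and constants are much larger than those of Newton-based methods or of [17]. The result concerns what the classical iteration can do, and it does not provide a faster interior-point method.

Section 2 contains the algorithm. The polynomial bound for the global phase is proved in Section 3, and the final phase is treated in Section 4. Section 5 applies the results to two problems.

## 2. Algorithm

An evaluation at a trial point $x$ either returns $g(x)$ or reports that $x\notin D$. Arithmetic is exact.

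**Algorithm 1.**

**Step 0.** Take $x_0\in D$, a symmetric matrix $B_0\succ0$ and $\delta\in(0,1/100]$. Set $k=0$.

**Step 1.** If $g_k=0$, terminate. Otherwise compute $d_k=-B_k^{-1}g_k$.

**Step 2.** Let $\alpha_k$ be the first of $1,\frac12,\frac14,\ldots$ for which $x_k+\alpha_kd_k\in D$ and (1.5) holds.

**Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$ and form $B_{k+1}$ by (1.3). Increase $k$ by one and return to Step 1.

**Remark a.**

(i) The matrix is never restarted, scaled or damped, and no update is skipped.

(ii) The algorithm is invariant under invertible linear changes of variables, with $g$ transformed as a gradient and $B_k$ as a Hessian.

(iii) With the inverse form of (1.3), an iteration costs $O(n^2)$ operations apart from its trial steps.

(iv) We assume $g_0\ne0$. If the algorithm terminates, the sequence $\{x_k\}$ is continued as a constant sequence.

## 3. Global convergence

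The local norms are $\|u\|_x=(u^TG(x)u)^{1/2}$ and $\|v\|_x^*=(v^TG(x)^{-1}v)^{1/2}$. The letter $C$ denotes positive absolute constants, which may change from line to line.

**Assumption A.**

(i) The function $f\in C^3(D)$ tends to $+\infty$ at the boundary of $D$. For all $x\in D$ and $u\in\mathbb R^n$, we have $G(x)\succ0$ and $|\nabla^3f(x)[u,u,u]|\le2\|u\|_x^3$.

(ii) For some $\nu\ge1$,

$$\|g(x)-g_0\|_x^*\le\sqrt\nu\qquad\text{for all }x\in D.$$

Thus $\phi(x)=f(x)-g_0^Tx$ is a $\nu$-self-concordant barrier with analytic centre $x_0$. The main example is a linear function plus a barrier, started at the analytic centre of the barrier.

**Assumption P.** The initial matrix satisfies $\kappa^{-1}G(x_0)\preceq B_0\preceq G(x_0)$ for some $\kappa\ge1$. With $\Lambda=\|g_0\|_{x_0}^*$, the numbers $\ell$ and $\delta$ satisfy

$$\ell\ge\ln\big(3n\nu\kappa(1+\Lambda)\big),\qquad 0<\delta\le\delta_0:=\frac{10^{-19}}{\nu^{9/2}(n+\sqrt\nu)\ell^2}.$$

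No attempt has been made to optimize numerical constants.

**Remark b.** We use the following standard consequences of Assumption A [13, Sections 4.1–4.2]. Let $x\in D$ and $t=\|h\|_x$.

- **(F1)** If $t<1$, then $x+h\in D$ and $(1-t)^2G(x)\preceq G(x+h)\preceq(1-t)^{-2}G(x)$.
- **(F2)** If $x+h\in D$, then $h^T(g(x+h)-g(x))\ge t^2/(1+t)$ and $f(x+h)\ge f(x)+g(x)^Th+t-\ln(1+t)$.
- **(F3)** If $\lambda=\|g(x)\|_x^*<1$, then $f(x)-\inf f\le-\lambda-\ln(1-\lambda)$.
- **(F4)** For all $z\in D$, we have $\nabla\phi(x)^T(z-x)\le\nu$.

Given $x,z\in D$, apply (F2) with $h=(z-x)/2$ and (F4) at the midpoint $x+h$. Since $t^2/(1+t)\ge t-1$ and $2\nu+2\le4\nu$, we obtain

$$\|z-x\|_x\le4\nu-\nabla\phi(x)^T(z-x). \tag{3.1}$$

In particular, $\|z-x_0\|_{x_0}\le4\nu$ on $D$. Hence $D$ is bounded, and (1.1) has a unique solution $x^*$, the minimizer of $f$. Put $f^*=f(x^*)$.

If $D$ lies within Euclidean distance $R$ of $x_0$, then (F1) gives $R^{-2}I\preceq G(x_0)$. So $B_0=R^{-2}I$ is admissible.

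Write $G_k=G(x_k)$ and $A_k=\int_0^1G(x_k+ts_k)\,dt$, so that $y_k=A_ks_k$.

**Lemma 3.1.** *Under Assumption A, Algorithm 1 is well defined and $B_k\succ0$. Moreover,*

$$e^{-3\delta}G_i\preceq A_k\preceq e^{3\delta}G_i\qquad(i=k,k+1), \tag{3.2}$$

$$\alpha_k\ge\min\left\{1,\ \frac{\delta}{4\|d_k\|_{x_k}},\ \frac{|g_k^Td_k|}{2\|d_k\|_{x_k}^2}\right\}, \tag{3.3}$$

$$f(x_{k+1})\le f(x_k)-\tfrac15|g_k^Ts_k|. \tag{3.4}$$

**Proof.** If $B_k\succ0$, then $g_k^Td_k<0$. By (F1), a trial value $\alpha$ is accepted whenever $\alpha\|d_k\|_{x_k}\le\delta/2$ and $\alpha\|d_k\|_{x_k}^2\le|g_k^Td_k|$. This proves that Step 2 ends and gives (3.3). Since $s_k^Ty_k>0$, the update preserves positive definiteness.

By (F2) and $s_k^Ty_k\le\delta^2$, the step has length at most $1.01\delta$ in the local norm at either endpoint. By (F1), all Hessians on the segment lie between $e^{-3\delta}G_i$ and $e^{3\delta}G_i$, which gives (3.2). Finally,

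$$f(x_{k+1})-f(x_k)\le g_k^Ts_k+\tfrac12e^{6\delta}s_k^Ty_k\le-\left(1-\tfrac34e^{0.06}\right)|g_k^Ts_k|.$$

This implies (3.4). □

The curve $g(x)=g_0/(1+w)$, $w\ge0$, is the trajectory of the continuous Newton method. It is also the central path of $\phi$ for the objective $g_0^Tx$; compare [18]. The next lemma is a variant of standard barrier estimates. Its first part says that, after a point near this curve, the Jacobian can decrease only by a factor $O(\nu^2)$.

**Lemma 3.2.** *Let Assumption A hold. Suppose that $(1+w)g(x)=g_0+\zeta$, where $w\ge0$ and $\|\zeta\|_x^*\le\frac12$. Then, for every $u$:*

*(i) $\|u\|_x\le16\nu\|u\|_z$ whenever $f(z)\le f(x)$;*

*(ii) $\|u\|_x\le16\nu(1+\Lambda)\|u\|_{x_0}$;*

*(iii) $w\|g(x)\|_x^*\le\frac32\sqrt\nu$.*

**Proof.** We have

$$\nabla\phi(x)=-wg(x)+\zeta=-\frac{w}{1+w}g_0+\frac{\zeta}{1+w}. \tag{3.5}$$

The first expression and Assumption A(ii) give (iii).

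By the same expression and (3.1), every $z'\in D$ with $g(x)^T(z'-x)\le0$ satisfies $\|z'-x\|_x\le8\nu$. If $f(z)\le f(x)$, convexity shows that $z$ is such a point. Given $\|u\|_z<1$, choose the sign of $u$ so that $g(x)^Tu\le0$. Then $z+u$ is another such point, so $\|u\|_x\le16\nu$. This proves (i).

For any $z\in D$ we have $|g_0^T(z-x)|\le8\nu\Lambda$. The second expression in (3.5), inserted in (3.1), gives $\|z-x\|_x\le16\nu(1+\Lambda)$. Taking $z=x_0\pm u$ with $\|u\|_{x_0}<1$ proves (ii). □

We now introduce the quantities used in the analysis. Let $|u|_k=(u^TA_ku)^{1/2}$ and $|v|_k^*=(v^TA_k^{-1}v)^{1/2}$. Define

$$\lambda_k=|g_k|_k^*,\qquad p_k=\frac{A_k^{-1}g_k}{\lambda_k},\qquad \cos\theta_k=\frac{-g_k^Ts_k}{\lambda_k|s_k|_k},$$

where $0\le\theta_k<\pi/2$, and

$$m_k=\frac{\lambda_k^2}{g_k^TB_k^{-1}g_k},\qquad q_k=p_k^TB_kp_k.$$

Thus $|p_k|_k=1$, and $\theta_k$ is the angle between $d_k$ and the Newton direction $-p_k$. Also,

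$$|g_k^Td_k|=\frac{\lambda_k^2}{m_k},\qquad |d_k|_k=\frac{\lambda_k}{m_k\cos\theta_k}. \tag{3.6}$$

The deviation from a Newton step is measured by

$$\omega_k=(m_k-1-\ln m_k)+\sin^2\theta_k-\ln\cos^2\theta_k\ \ge\ 2\sin^2\theta_k.$$

Put $S_k=\sum_{j<k}\sin\theta_j$.

Let $k_*$ be the first index with $\lambda_k<\frac12$, with $k_*=\infty$ if there is none. The iterations $k<k_*$ form the *global phase*. For these indices set

$$\gamma_k=\frac{|s_k|_k\cos\theta_k}{\lambda_k}\in(0,2\delta],\qquad r_k=y_k+\gamma_kg_k.$$

Then

$$g_{k+1}=(1-\gamma_k)g_k+r_k,\qquad r_k^Tp_k=0,\qquad |r_k|_k^*=|s_k|_k\sin\theta_k\le\delta\sin\theta_k. \tag{3.7}$$

In particular, $g_k\ne0$ for all $k\le k_*$.

Starting from $w_0=0$ and $\zeta_0=0$, define

$$1+w_{k+1}=\frac{1+w_k}{1-\gamma_k},\qquad \zeta_{k+1}=\zeta_k+(1+w_{k+1})r_k.$$

Then $(1+w_k)g_k=g_0+\zeta_k$. Call an index $j\le k_*$ *centred* if $\|\zeta_j\|_{x_j}^*\le\frac12$.

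For a centred index $j$ and any $k\ge j$, Lemmas 3.1 and 3.2 give

$$|u|_j\le17\nu|u|_k,\qquad \|v\|_{x_k}^*\le17\nu|v|_j^*,\qquad w_j\lambda_j\le2\sqrt\nu. \tag{3.8}$$

If also $j<k_*$, then

$$1+w_{j+1}\le6\sqrt\nu. \tag{3.9}$$

The index $0$ is centred. Hence Lemma 3.2(i) and Assumption A(ii) give

$$\lambda_k\le\bar\lambda:=17\nu(1+\Lambda). \tag{3.10}$$

The trace–determinant potential of Byrd and Nocedal [4] cannot be applied directly with the moving reference $A_k$. Each change of reference may multiply its trace term by $1+O(\delta)$, which produces a bound exponential in the length of the path. We therefore keep only the part $q_k$ of the trace in the potential. The remaining part is estimated separately in Lemma 3.4.

**Lemma 3.3.** *Let Assumption A hold. For $k\le k_*$,*

$$q_k+\sum_{j<k}\omega_j=q_0+\ln\frac{\det B_k}{\det B_0}+\sum_{j<k}\Delta_j, \tag{3.11}$$

*where $\Delta_j=p_{j+1}^TB_{j+1}p_{j+1}-p_j^TB_{j+1}p_j$. If $j<k_*$ and $B_j\preceq\Omega A_j$ with $\Omega\ge1$, then*

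$$|\Delta_j|\le40\delta(1+\Omega\sin\theta_j)+800\delta^2\Omega. \tag{3.12}$$

**Proof.** Since $B_js_j=-\alpha_jg_j$, the update reads

$$B_{j+1}=E_j+\frac{y_jy_j^T}{s_j^Ty_j},\qquad E_j=B_j-\frac{g_jg_j^T}{g_j^TB_j^{-1}g_j}. \tag{3.13}$$

Here $0\preceq E_j\preceq B_j$ and $E_js_j=0$. Using $p_j^Ty_j=g_j^Ts_j/\lambda_j$ and the BFGS determinant formula, we find

$$p_j^TB_{j+1}p_j=q_j-m_j+\cos^2\theta_j,\qquad \frac{\det B_{j+1}}{\det B_j}=\frac{s_j^Ty_j}{s_j^TB_js_j}=\frac1{m_j\cos^2\theta_j}.$$

Summation gives (3.11).

For (3.12), use coordinates in which $A_j=I$. By (3.7), $g_{j+1}$ is a positive multiple of $p_j+h$, where $h\perp p_j$ and $\|h\|\le3\delta$. By (3.2), $e^{-6\delta}I\preceq A_{j+1}\preceq e^{6\delta}I$. In the expression

$$p_{j+1}=\frac{A_{j+1}^{-1}(p_j+h)}{\big((p_j+h)^TA_{j+1}^{-1}(p_j+h)\big)^{1/2}},$$

the numerator is within $11\delta$ of $p_j$, and the denominator is within $4\delta$ of $1$. Thus $\|p_{j+1}-p_j\|\le20\delta$.

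The component of $p_j$ orthogonal to $s_j$ has length $\sin\theta_j$. Since $E_js_j=0$, formula (3.13) gives

$$\|B_{j+1}p_j\|\le\Omega\sin\theta_j+1,\qquad \|B_{j+1}\|\le2\Omega.$$

Expanding $\Delta_j$ in $p_{j+1}-p_j$ proves (3.12). □

The next lemma is the main estimate. On the hyperplane orthogonal to the residual, the growth of $B_k$ is governed by the squared angular errors, rather than by the number of iterations.

**Lemma 3.4.** *Let Assumption A hold, and let $1\le k\le k_*$ and $\Theta\ge n$. Suppose that every $j<k$ is centred and that*

$$\max_{j\le k}q_j\le\Theta,\qquad \sum_{j<k}\omega_j\le\Theta,\qquad 136\nu\delta S_k\le1.$$

*Then $\operatorname{tr}(A_k^{-1}B_k)\le5000\nu^2\Theta$.*

**Proof.** The case $n=1$ is immediate. Otherwise let the columns of $V_k$ be an $A_k$-orthonormal basis of $\{v:g_k^Tv=0\}$. Together with $p_k$, they form an $A_k$-orthonormal basis of $\mathbb R^n$. Hence

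$$\operatorname{tr}(A_k^{-1}B_k)=q_k+\|B_k^{1/2}V_k\|_F^2. \tag{3.14}$$

Transport this basis backwards by setting, for $j=k-1,\ldots,0$,

$$t_j=V_{j+1}^Tg_j/\lambda_j,\qquad V_j=V_{j+1}-p_jt_j^T.$$

Then $V_j^Tg_j=0$ for all $j\le k$. Let $M=\max_{j<k}\|A_j^{1/2}V_{j+1}\|$, where the norm is the spectral norm.

Since $V_{j+1}^Tg_{j+1}=0$, (3.7) gives

$$V_{j+1}^Ty_j=-V_{j+1}^Tg_j=\frac{V_{j+1}^Tr_j}{1-\gamma_j}.$$

Consequently,

$$\|V_{j+1}^Ty_j\|\le2M|s_j|_j\sin\theta_j,\qquad \|t_j\|\le4M\delta\sin\theta_j. \tag{3.15}$$

Now $V_{j+1}=V_k-\sum_{j<i<k}p_it_i^T$. Applying (3.8) to each term gives

$$M\le17\nu(1+4M\delta S_k)\le17\nu+M/2.$$

Therefore $M\le34\nu$ and $\sum_{j<k}\|t_j\|\le1$.

Put $b_j=\|B_j^{1/2}V_j\|_F$. By (3.13) and (3.15),

$$b_{j+1}^2\le\big(b_j+\sqrt{q_j}\,\|t_j\|\big)^2+4M^2\sin^2\theta_j.$$

Induction with the triangle inequality in $\mathbb R^2$ gives

$$b_k\le\Big(b_0^2+4M^2\sum_{j<k}\sin^2\theta_j\Big)^{1/2}+\sum_{j<k}\sqrt{q_j}\,\|t_j\|.$$

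The columns of $V_0$ are $A_0$-orthogonal projections of those of $V_1$, and $B_0\preceq2A_0$ when $B_0\preceq G_0$. Hence $b_0^2\le2nM^2$. It follows that

$$b_k\le2M\sqrt\Theta+\sqrt\Theta\le69\nu\sqrt\Theta.$$

Substitution in (3.14) finishes the proof. □

The last step uses the condition $B_0\preceq G_0$ from Assumption P. That condition is therefore a hypothesis of Lemma 3.4, and it holds wherever the lemma is applied.

From now on put

$$N=\left\lceil\frac{250\sqrt\nu\,\ell}{\delta}\right\rceil,\qquad \Theta=20000(n+\sqrt\nu)\ell,\qquad \Omega=5000\nu^2\Theta.$$

We have $\delta N\le251\sqrt\nu\,\ell$. Assumption P then gives

$$\sigma:=\nu^2\delta\big(1+\sqrt{N\Theta}\big)\le10^{-6},\qquad 20\Theta\le N,\qquad \Omega\le1/\delta. \tag{3.16}$$

**Lemma 3.5.** *Let Assumptions A and P hold. Every index $k\le\min\{k_*,N\}$ is centred and satisfies*

$$q_k+\sum_{j<k}\omega_j\le\Theta,\qquad \operatorname{tr}(A_k^{-1}B_k)\le\Omega,\qquad \ln\det(A_k^{-1}B_k)\ge-2\Theta. \tag{3.17}$$

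**Proof.** For $k=0$, this follows from $(2\kappa)^{-1}A_0\preceq B_0\preceq2A_0$. Let $k\ge1$, and assume the assertions for all smaller indices. The Cauchy–Schwarz inequality, with the last term of $S_k$ bounded by one, gives $S_k\le1+\sqrt{N\Theta}$. Thus $\nu^2\delta S_k\le\sigma$.

By (3.7)–(3.9),

$$\|\zeta_k\|_{x_k}^*\le6\sqrt\nu\cdot17\nu\cdot\delta S_k\le102\sigma\le\tfrac12.$$

So $k$ is centred. Lemma 3.2(ii) now yields

$$\ln\frac{\det A_k}{\det B_0}\le n\ln\big(\kappa\,[17\nu(1+\Lambda)]^2\big)\le6n\ell. \tag{3.18}$$

By (3.2) and (3.13), we have the preliminary bound

$$\operatorname{tr}(A_k^{-1}B_k)\le e^{6\delta}(\Omega+1)\le3\Omega.$$

Therefore $\ln\det(A_k^{-1}B_k)\le n\ln(3\Omega)\le25n\ell$.

Next, (3.12) and (3.16) give

$$\sum_{j<k}|\Delta_j|\le40\delta N+40\delta\Omega S_k+800\delta^2\Omega N\le10040\sqrt\nu\,\ell+\frac\Theta5+1. \tag{3.19}$$

Inserting these estimates and $q_0\le2$ in (3.11), we obtain

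$$q_k+\sum_{j<k}\omega_j\le3+31n\ell+10040\sqrt\nu\,\ell+\frac\Theta5\le\Theta.$$

Lemma 3.4 now applies and gives the trace bound in (3.17).

Finally, the left side of (3.11) is nonnegative, and the right side of (3.19) is at most $\Theta$. Together with (3.18), this gives

$$\ln\det(A_k^{-1}B_k)\ge-2-\Theta-6n\ell\ge-2\Theta.\qquad\square$$

The relative error in (1.4), measured in the local norm, is

$$\eta_k=\frac{\|(G_k-B_k)d_k\|_{x_k}^*}{\|g_k\|_{x_k}^*}.$$

**Theorem 3.1.** *Let Assumptions A and P hold. Then $k_*\le250\sqrt\nu\,\ell/\delta$, and:*

*(i) $f(x_k)-f^*\le\frac14$ for every $k\ge k_*$;*

*(ii) $\sum_{k<k_*}\min\{1,\eta_k^2\}\le C(n+\sqrt\nu)\ell$;*

*(iii) for each $k\le k_*$ there is $\tau_k\in[0,1)$ with $\|\nabla\phi(x_k)+\tau_kg_0\|_{x_k}^*\le\frac12$.*

**Proof.** Suppose that $k_*\ge N$. By (3.16) and (3.17), at least $N/2$ indices $k<N$ satisfy $\omega_k\le1/10$. At such an index, $\frac12\le m_k\le2$ and $\cos\theta_k\ge0.97$. Relations (3.2), (3.3) and (3.6) give $\|s_k\|_{x_k}\ge\delta/4$, and hence $\gamma_k\ge\delta/(5\lambda_k)$.

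By (3.8) and (3.10),

$$\frac1{\lambda_k}\ge\max\left\{\frac{w_k}{2\sqrt\nu},\frac1{\bar\lambda}\right\}\ge\frac{w_k+1/\bar\lambda}{4\sqrt\nu}.$$

Since $w_{k+1}-w_k\ge\gamma_k$, each of these indices multiplies $w_k+1/\bar\lambda$ by at least $1+\delta/(20\sqrt\nu)$. The other indices do not decrease it. But $w_N\le6\sqrt\nu$ by (3.9), so

$$\frac N2\cdot\frac{\delta}{21\sqrt\nu}\le\ln(1+6\sqrt\nu\,\bar\lambda)\le5\ell.$$

This contradicts the definition of $N$. Thus $k_*<N$.

At $k_*$ we have $\|g_{k_*}\|_{x_{k_*}}^*\le0.51$. Now (F3) and (3.4) prove (i). Assertion (iii) follows from (3.5) and Lemma 3.5.

For (ii), formula (3.6) gives

$$\frac{(|A_kd_k+g_k|_k^*)^2}{\lambda_k^2}=\left(1-\frac1{m_k}\right)^2+\frac{\tan^2\theta_k}{m_k^2}.$$

If $\omega_k\le1/10$, the right side is at most $C\omega_k$, and (3.2) gives $\eta_k^2\le C(\omega_k+\delta^2)$. Hence $\min\{1,\eta_k^2\}\le C(\omega_k+\delta^2)$ for all $k<k_*$. Summing and using (3.17) proves (ii). □

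## 4. Superlinear convergence

The global phase leaves the matrix under polynomial control. We can therefore finish with the argument of Byrd and Nocedal [4], which we give in a form that tracks the constants.

By Remark a(ii), we may take $G(x^*)=I$. On the convex set $\{f\le f^*+\frac14\}$, (F2) gives $\|x-x^*\|\le0.9$. Then (F1) gives

$$10^{-2}I\preceq G(x)\preceq10^2I,\qquad \|G(x)-I\|\le C\|x-x^*\|. \tag{4.1}$$

For $k\ge k_*$, the quantities $e_k=(f(x_k)-f^*)^{1/2}$, $\|x_k-x^*\|$ and $\|g_k\|$ therefore agree up to absolute factors.

Let $\tilde\theta_k$ be the Euclidean angle between $d_k$ and $-g_k$. Define

$$\tilde m_k=\frac{\|g_k\|^2}{g_k^TB_k^{-1}g_k},\qquad \tilde\omega_k=\tilde m_k-1-\ln\tilde m_k-\ln\cos^2\tilde\theta_k\ge0.$$

The Euclidean analogue of (3.6) holds for these quantities.

**Lemma 4.1.** *Let Assumptions A and P hold. For every $j$ such that the iterations in the sum are performed,*

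$$\sum_{k=k_*}^{k_*+j-1}\tilde\omega_k\le\frac C\delta+C\sum_{k=k_*}^{k_*+j-1}e_k. \tag{4.2}$$

**Proof.** Let $\psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$. The trace and determinant formulas for (1.3) give

$$\psi(B_{k+1})-\psi(B_k)=\left(\frac{\|y_k\|^2}{s_k^Ty_k}-1-\ln\frac{s_k^Ty_k}{\|s_k\|^2}\right)-\tilde\omega_k.$$

By (4.1), the bracket is at most $C\|A_k-I\|\le Ce_k$. By (3.16), (3.17) and (4.1), we have $\psi(B_{k_*})\le C\Omega\le C/\delta$. Summation proves (4.2). □

**Theorem 4.1.** *Let Assumptions A and P hold, and let $0<\varepsilon\le\frac14$. Then $f(x_k)-f^*\le\varepsilon$ whenever*

$$k\ge C\left(\frac{\sqrt\nu\,\ell}{\delta}+\ln\frac1\varepsilon\right).$$

*For $k\ge1/\delta$, the first $k$ iterations use at most $Ck(\ell+\ln(1/\delta))$ evaluations.*

*In particular, if $\delta_0/2\le\delta\le\delta_0$, then*

$$O\left(\nu^5(n+\sqrt\nu)\ell^3+\ln\frac1\varepsilon\right) \tag{4.3}$$

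*iterations suffice, and the number of evaluations is at most $O(\ell)$ times this bound.*

**Proof.** Let $j\ge1/\delta$, and suppose that the algorithm performs $j$ iterations from $k_*$ onwards. Since $e_k\le\frac12$, (4.2) shows that at least half of them satisfy $\tilde\omega_k\le C$. At these indices, $\tilde m_k$, $1/\tilde m_k$ and $1/\cos\tilde\theta_k$ are bounded by an absolute constant. Relations (3.3), (3.4) and (4.1) then imply

$$e_k^2-e_{k+1}^2\ge C^{-1}\min\{e_k^2,\delta e_k\}.$$

Thus $e_{k+1}\le e_k-C^{-1}\min\{e_k,\delta\}$ at these indices, and $e_k$ never increases.

After $C/\delta$ such steps we have $e_k\le\delta$. Each further one reduces $e_k$ by a fixed factor. Together with Theorem 3.1, this proves the iteration bound.

Iteration $k$ uses $1+\log_2(1/\alpha_k)$ evaluations. For $k<k_*$, relations (3.3), (3.6) and (3.10) give

$$\frac1{\alpha_k}\le\max\left\{1,\frac{C\bar\lambda}{\delta m_k\cos^2\theta_k}\right\}.$$

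Also, $-\ln(m_k\cos^2\theta_k)\le1+\omega_k$. The cost of this iteration is therefore at most $C(\ell+\ln(1/\delta)+\omega_k)$.

For $k\ge k_*$, the same argument gives the bound $C(\ln(1/\delta)+\tilde\omega_k)$. Summing with (3.17) and (4.2) proves the evaluation bound. The last assertion follows from $\ln(1/\delta_0)\le C\ell$. □

**Theorem 4.2.** *Let Assumptions A and P hold, and suppose that Algorithm 1 does not terminate. Then $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** Theorem 4.1 shows that $\sum e_k<\infty$. By (4.2), $\tilde\omega_k\to0$. Hence $\tilde m_k\to1$ and $\tilde\theta_k\to0$, which means that

$$d_k=-g_k+o(\|g_k\|).$$

Thus $x_k+d_k\in D$ for large $k$. Both $d_k^T(g(x_k+d_k)-g_k)$ and $|g_k^Td_k|$ equal $(1+o(1))\|d_k\|^2$, and they tend to zero. So the unit step eventually satisfies (1.5).

Since $g_k=x_k-x^*+o(\|x_k-x^*\|)$, it follows that $x_{k+1}-x^*=o(\|x_k-x^*\|)$. □

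## 5. Results for two problems

The results of this section are proved bounds. No numerical experiments are reported.

**Problem 1.** Minimize $c^Tx$ over the closure of a bounded convex domain $D$ with a $\nu$-self-concordant barrier $\Phi$. We are given a point $x_0$ that is well centred in the sense that

$$\|\nabla\Phi(x)-\nabla\Phi(x_0)\|_x^*\le\sqrt\nu\qquad\text{for all }x\in D. \tag{5.1}$$

The analytic centre always satisfies (5.1). For a target accuracy $\varepsilon>0$, we use the single equation

$$g(x)=\frac{2\nu}{\varepsilon}c+\nabla\Phi(x)=0. \tag{5.2}$$

**Corollary 5.1.** *Let (5.1) hold, and let $\kappa^{-1}\nabla^2\Phi(x_0)\preceq B_0\preceq\nabla^2\Phi(x_0)$. Choose*

$$\ell\ge\ln\left(3n\nu\kappa\left(1+\sqrt\nu+\frac{2\nu\|c\|_{x_0}^*}{\varepsilon}\right)\right),\qquad \frac{\delta_0}2\le\delta\le\delta_0.$$

*Then Algorithm 1, applied to (5.2), satisfies*

$$c^Tx_k-\inf_{z\in D}c^Tz\le\varepsilon\qquad\text{for all }k\ge C\nu^5(n+\sqrt\nu)\ell^3.$$

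**Proof.** Assumptions A and P hold. By Theorem 3.1 and (F2), $\|x_k-x^*\|_{x^*}\le0.9$ for the stated indices. Since $(2\nu/\varepsilon)c=-\nabla\Phi(x^*)$, every $z\in D$ satisfies

$$\frac{2\nu}{\varepsilon}c^T(x_k-z)=\nabla\Phi(x^*)^T(z-x^*)+\nabla\Phi(x^*)^T(x^*-x_k)\le\nu+\sqrt\nu\le2\nu.\qquad\square$$

**Problem 2.** Let $P_0,\ldots,P_n$ be symmetric $m\times m$ matrices, scaled so that $\sum_{i=0}^n\|P_i\|\le\frac12$. Put $P(x)=P_0+\sum_{i=1}^nx_iP_i$, and consider

$$\min_{\|x\|_\infty\le1}\lambda_{\max}(P(x)). \tag{5.3}$$

For $z=(x,t)$, define

$$Z(z)=\operatorname{diag}\big(tI-P(x),\ 1-x_1,\ 1+x_1,\ \ldots,\ 1-x_n,\ 1+x_n,\ 2-t\big).$$

Let $D=\{z:Z(z)\succ0\}$ and $\Phi(z)=-\ln\det Z(z)$, and take the objective $c^Tz=t$.

**Corollary 5.2.** *Let $0<\varepsilon<1$. Apply Algorithm 1 to (5.2), in dimension $n+1$, with*

$$z_0=(0,1),\qquad B_0=I,\qquad \nu=16(m+2n+1).$$

*The parameters of Corollary 5.1 can be chosen from $m,n,\varepsilon$ alone so that the $x$-part of the iterate solves (5.3) to accuracy $\varepsilon$ after*

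$$O\left((m+n)^6\ln^3\frac{m+n}{\varepsilon}\right)$$

*iterations.*

**Proof.** The function $\Phi$ is a self-concordant barrier with parameter $m+2n+1$ [12]. On $D$ we have $\|P(x)\|\le\frac12$ and $-\frac12<t<2$. Hence $0\prec Z\preceq5Z_0$, where $Z=Z(z)$ and $Z_0=Z(z_0)$.

For a direction $h$, let $\dot Z$ be the corresponding derivative of $Z$. Then $\|h\|_z=\|Z^{-1/2}\dot ZZ^{-1/2}\|_F$, and

$$|(\nabla\Phi(z)-\nabla\Phi(z_0))^Th|\le\|I-Z^{1/2}Z_0^{-1}Z^{1/2}\|_F\,\|h\|_z\le\sqrt\nu\,\|h\|_z.$$

This proves (5.1).

For $h=(h_x,h_t)$, the scalar blocks contribute $2\|h_x\|^2+h_t^2$ to $\|h\|_{z_0}^2$. The matrix block contributes at most

$$4m\left(|h_t|+\tfrac12\|h_x\|\right)^2\le5m\|h\|^2.$$

Thus $I\preceq\nabla^2\Phi(z_0)\preceq(5m+2)I$. We may take $\kappa=5m+2$, and $\|c\|_{z_0}^*\le1$. Hence $\ell=O(\ln((m+n)/\varepsilon))$ is admissible.

Finally, $\lambda_{\max}(P(x))<t$ on $D$, and $\inf_Dt$ is the value of (5.3). Corollary 5.1 completes the proof. □

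When the $P_i$ are diagonal, (5.3) minimizes the largest violation of a system of linear inequalities on a box. By the standard size estimates for rational systems [19], linear programming feasibility reduces to this problem with $\ln(1/\varepsilon)$ polynomial in the input length. One run of Algorithm 1 from $B_0=I$ therefore decides feasibility in polynomially many exact arithmetic operations.

## 6. Conclusion

For equations arising from self-concordant barriers, short backtracking steps make the ordinary BFGS iteration follow the central path. Given a well-centred start and an initial matrix dominated by the Jacobian, its iteration complexity is polynomial and its final convergence is superlinear. In the local norm, the approximation condition postulated in [1] holds with a fixed tolerance at all but $O((n+\sqrt\nu)\ell)$ iterations of the global phase.

The proof needs a very small step bound and does not address rounding errors. It shows descent of $f$, not of the Euclidean residual. We leave open whether a polynomial bound holds for the usual Wolfe steps, or from a badly centred starting point.
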